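# The Price of Online Updating in Energy Harvesting Two-hop Networks: A Phase Transition in the Service Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The offline and online versions of age of information minimization are compared in an energy harvesting two-hop network. The source and the half-duplex relay have infinite batteries, charged by independent unit-rate Poisson processes. Their service times are fixed and add up to $D>0$, and a central controller knows the session length $T$. The *regret* is the least expected area under the age curve achievable online, minus that achievable offline. It is shown to have three regimes as $T\to\infty$ with $D$ fixed. For $D<1$, it is asymptotic to $(5/8+\omega^2/4)\log T$, where $\omega\tanh(\pi\omega/4)=1$. For $D=1$, it is asymptotic to $\kappa T^{1/4}$, where $\kappa\approx1.0$ is an explicit integral. For $D>1$, it is bounded. The lower bounds hold for all online policies, and are matched by explicit feedback rules (for $D=1$, to any desired accuracy in the constant). The best effort uniform policy, although optimal in the long term average sense, loses at least order $\sqrt T$ whenever $D\le1$.

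## I. Introduction

The *age of information* (AoI) measures how old the freshest status update at a destination is [2]. When transmitters run on harvested energy, AoI is usually minimized in one of two settings. In the *offline* setting all energy arrivals are known in advance, and in the *online* setting they are observed as they occur. This paper asks how far apart the two optima are in a two-hop network, that is, how much a perfect energy forecast is worth.

For a single hop, [3] shows that deliberate waiting can reduce the age. Reference [4] solves the offline problem by equalizing inter-update times, and treats a discrete-time online problem by dynamic programming. Best effort uniform updating is shown in [5] to minimize the long term average age with an infinite battery, and threshold policies are optimal with finite batteries [6], [7]. Two-hop updating under an average resource constraint is studied in [8].

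Our starting point is the work of Arafa and Ulukus [1], in which both the source and the relay harvest energy and have fixed service times with sum $D$. They give an offline algorithm for a finite session. They also show that a best effort uniform policy attains the optimal online long term average $\max\{1/2+D,\,3D/2\}$. A long term average cannot separate the offline and online settings, since they agree to first order.

In this paper, we determine the difference. It is logarithmic in the session length $T$ when energy is the bottleneck ($D<1$), and bounded when service is the bottleneck ($D>1$). When the bottlenecks coincide ($D=1$), it is of order $T^{1/4}$, which is larger than on either side. We find the exact constant in both unbounded regimes. To our knowledge, neither these orders nor these constants were known for this network.

The closest mathematical work is by Lifshits and Nikitin [9], who keep a function above one Wiener path while minimizing the integral of its squared derivative. Using Groeneboom's description of the concave majorant [10], they obtain cost $\frac12\log T$ offline. They obtain $\log T$ for the drift $1/x$, where $x$ is the distance to the path, and show that it is best in a class of diffusion strategies. We use both the concave majorant and the $1/x$ repulsion. In our problem one control must protect *two* batteries, which leads to a nonlinear equation in a quadrant that we solve explicitly. At $D=1$ the control is also *irreversible*, which causes the $T^{1/4}$ law. Our cotangent rule for that case is a relative of the pursuit strategy of Lifshits and Setterqvist for a Wiener path in a corridor [11]. Bounded and logarithmic regrets, and the device of spreading a remaining budget over the remaining time, are familiar from online resource allocation [12], [13].

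## II. System Model and Problem Formulation

We use the model of [1]. Update $i$ is generated and sent by the source at time $\hat t_i$, forwarded by the relay at time $\bar t_i$, and received at time $\bar t_i+\bar d$. The service times $d,\bar d>0$ are fixed, and $D\triangleq d+\bar d$. The data causality and half-duplex constraints are
$$\hat t_i+d\le\bar t_i,\qquad \bar t_i+\bar d\le \hat t_{i+1}.$$
Each transmission uses one previously harvested energy unit at the transmitting node. Each node has an infinite battery, starts with one unit, and harvests according to a unit-rate Poisson process. The two processes are independent.

The age $a(t)$ is $t$ minus the generation time of the latest received update, with $a(0)=0$. The cost of a session is $A_T\triangleq\int_0^Ta(t)\,dt$.

### A. The Offline and Online Settings

An offline policy chooses the number of updates and their times knowing both arrival processes. An online policy knows $T$, observes both processes causally, and may randomize. Let $A_{\rm off}(T)$ and $A_{\rm on}(T)$ be the corresponding infima of $\mathbb E[A_T]$. Our goal is to characterize the regret
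$$R(T)\triangleq A_{\rm on}(T)-A_{\rm off}(T).$$
Throughout, $C$ and $c$ denote positive constants that may change between lines and do not depend on $T$.

### B. Reduction to One Combined Node

Let $H\triangleq T-D$. A *schedule* is a sequence $0=t_0\le t_1<\dots<t_N<t_{N+1}=H$ with $t_{k+1}-t_k\ge D$ for $1\le k<N$. Define
$$u_k\triangleq t_{k+1}-t_k-1,\qquad J\triangleq\frac12\sum_{k=0}^N\left(u_k^2+u_k\right).$$
For independent unit-rate Poisson processes $P_1,P_2$, define
$$P\triangleq\min_jP_j,\quad \Delta\triangleq P_1-P_2,\quad Z_j(t)\triangleq t-P_j(t),\quad L(t)\triangleq\max_j\sup_{r\le t}Z_j(r).$$
The next lemma is a version of the just-in-time principle of [1] that preserves causality.

**Lemma 1.** *Let $A^0\triangleq D^2/2+(D+1/2)H$.*

*(a) If $P_1,P_2$ are the arrival processes, a schedule with $k\le P(t_k)$ for $k\le N$ can be implemented with $A_T=A^0+J$. The implementation is online if the $t_k$ are stopping times.*

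*(b) For every policy there are processes $P_1,P_2$ as above, an initial stock $B$, and a schedule such that $A_T\ge A^0+J$ and $k\le B+P(t_k)$ for $k\le N+1$. The law of $B$ depends only on $d$ and has all moments. If the policy is online, the $t_k$ are stopping times of a filtration in which $(P_1,P_2)$ is Poisson and $B$ is known at time $0$.*

**Proof:** For (a), take $\hat t_k=t_k$ and $\bar t_k=t_k+d$. Then $a(t)=t$ on $[0,D]$, and $a(t+D)=D+t-t_k$ for $t\in[t_k,t_{k+1})$. Integrating gives the formula.

For (b), keep the updates received before $T$ and put $t_k=\bar t_k-d\ge\hat t_k$. These times are at least $D$ apart, and using them as time stamps can only lower the age. Let $P_j(t)$ count the arrivals at node $j$ in $(d,t+d]$, and shift the filtration by $d$. Let $B$ be $2$ plus the larger number of arrivals in $[0,d]$. Both nodes have spent $k$ units by time $\bar t_k$, so $k\le B-1+P(t_k)$ for $k\le N$. This also gives the case $k=N+1$. $\blacksquare$

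In the setting of part (b), let $\ell\triangleq B+P(H)-N-1\ge0$ be the leftover energy. Then
$$J=\frac12\sum_ku_k^2+\frac\ell2+\frac{H-P(H)-B}2.\tag{1}$$
For $r\in[t_i,t_{i+1}]$ we have $Z_j(r)\le t_{i+1}-i+B$, and hence
$$L(t_k)\le B+1+\sum_{i<k}u_i^+.\tag{2}$$

### C. Standard Estimates

Let $\varphi_t$ be the $\mathcal N(0,t)$ density. By the Komlós–Major–Tusnády theorem [14], $Z_j$ can be coupled with a standard Brownian motion $W_j$ so that
$$\mathbb P\Big(\sup_{r\le s}|Z_j(r)-W_j(r)|>C\log s+x\Big)\le Ce^{-cx},\qquad s\ge2.$$
With the reflection principle this gives, uniformly in $x\ge0$,
$$G(s,x)\triangleq\mathbb P\Big(\sup_{r\le s}Z_1(r)\le x\Big)=\operatorname{erf}\Big(\frac x{\sqrt{2s}}\Big)+O\Big(\frac{\log s}{\sqrt s}\Big).\tag{3}$$
The same estimate holds for the distribution of $\hat Z_j(s)\triangleq\sup_{r\le s}Z_j(r)-Z_j(s)$. Moreover, $\hat Z_j(s)\ge\hat Z_j(\lfloor s\rfloor)-1$. Therefore, for any random times $t_k\in[0,H]$ with at most two in each interval $[i,i+1)$,
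$$\mathbb E\,\#\{k:\hat Z_j(t_k)\le x\}\le Cx\sqrt H,\qquad x\ge\log H.\tag{4}$$
The coupling and the $L^1$ Berry–Esseen bound give, respectively,
$$\mathbb EL(H)=2\sqrt{H/\pi}+O(\log H),\qquad \mathbb E[H-P(H)]=\tfrac12\mathbb E|\Delta(H)|=\sqrt{H/\pi}+O(1).\tag{5}$$

Finally, let $s_*\triangleq H/\log H$, let $j_*$ minimize $P_j(H-s_*)$, and define the event
$$\mathcal E\triangleq\{|\Delta(t)|\ge\sqrt{s_*}\ \text{ for all }t\in[H-s_*,H]\}.$$
By the central limit theorem and Doob's inequality, $\mathbb P(\mathcal E)\to1$. On $\mathcal E$, node $j_*$ is the poorer node throughout this last window.

## III. The Offline Problem

The balancing algorithm of [1], [4] constructs a concave majorant. We evaluate its cost through the identity
$$\frac{u^2}2=\int_0^\infty\left[(u-\alpha)^++(-u-\alpha)^+\right]d\alpha\tag{6}$$
and the two suprema
$$F(\alpha)\triangleq\sup_{t\le H}\,[t-(1+\alpha)P(t)],\qquad \tilde F(\alpha)\triangleq\sup_{t\le H}\,[(1-\alpha)(P(H)-P(t))-(H-t)].$$
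The following lemma is proved in Appendix A.

**Lemma 2.** *Both $\int_0^{1/2}\mathbb EF\,d\alpha$ and $\int_0^\infty\mathbb E(F-1-\alpha)^+d\alpha$ equal $(3/8+o(1))\log H$. Both $\int_0^{1/2}\mathbb E\tilde F\,d\alpha$ and $\int_0^1\mathbb E\tilde F\,d\alpha$ equal $(1/4+o(1))\log H$. Also, $\mathbb E\tilde F(\alpha)\le1/\alpha$ for $0<\alpha<1$.*

The constants differ because both nodes are short of energy early in the session, while only one is short near the end.

**Theorem 1.** *If $D<1$, then*
$$A_{\rm off}(T)=\left(D+\tfrac12\right)T+\tfrac12\sqrt{T/\pi}+\left(\tfrac58+o(1)\right)\log T.$$
*If $D=1$, then*
$$A_{\rm off}(T)=A^0+\tfrac12\mathbb EL(H)+O(\log T)=\tfrac32T+\sqrt{T/\pi}+O(\log T).$$

**Proof:** For the lower bounds, use Lemma 1(b). Let $n\le B+P(t)$ be the number of updates up to time $t$. Summing over $k\le n$ and over $k>n$, respectively, and optimizing over $t$, we get for $\alpha\le1/2$
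$$\sum_k(u_k-\alpha)^+\ge F(\alpha)-2(B+1),\qquad\sum_k(-u_k-\alpha)^+\ge\tilde F(\alpha)-\ell-1.$$
Integrate over $[0,1/2]$ and use (6) in (1). The term $\ell/2$ cancels, so Lemma 2 and (5) give the bound for $D<1$. If $D=1$, only $u_0$ and $u_N$ can be negative. Then (2) gives $J\ge(L(H)-B-3)/2$.

For the upper bounds, let $N=P(H)$, let $e_1,\dots,e_N$ be the jump times of $P$, and put $e_0=0$ and $e_{N+1}=H$. Let $x_0\ge\dots\ge x_N\ge0$ be the increments of the least concave majorant of the sequence $(e_k)$. Adding a linear function to a sequence and to its concave majorant gives the same maximum. Hence
$$\sum_k(x_k-1-\alpha)^+=\max_n\,[e_n-(1+\alpha)n]=(F(\alpha)-1-\alpha)^+,$$
$$\sum_k(1-\alpha-x_k)^+=\max_n\,[(1-\alpha)(N+1-n)-(H-e_n)]\le\tilde F(\alpha)+1.$$
Use the inter-update times $\max\{x_k,D\}$, truncated at $H$. This schedule satisfies Lemma 1(a).

If $D<1$, the inequality $\max\{x,D\}^2\le x^2+2D(D-x)^+$ gives
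$$J\le\tfrac12\sum_k(x_k-1)^2+\tfrac12(H-P(H))+\tilde F(1-D)+1.$$
If $D=1$, then
$$J\le\tfrac12\sum_k((x_k-1)^+)^2+\tfrac12\sum_k(x_k-1)^+,$$
and the last sum is at most $F(0)=L(H)$. In both cases, (5), (6) and Lemma 2 complete the proof. $\blacksquare$

**Corollary 1.** *For $D\le1$, the best effort uniform policy of [1] has $\mathbb E[A_T]\ge(D+\frac12)T+2\sqrt{T/\pi}-O(\log T)$.*

**Proof:** The policy updates at integer times. So $\sum u_k^2\ge\sum u_k^+-1$ and $\sum u_k\ge\sum u_k^+-2$. Now apply (2) and (5). $\blacksquare$

## IV. The Online Problem

### A. Solution Building Blocks

Delaying an update lets *both* batteries charge, so the control acts only along the diagonal. For a function $f(t,X)$ of time and the two battery levels, we therefore write
$$\partial f\triangleq\partial_1f+\partial_2f,\qquad\mathcal Lf\triangleq\partial_tf+\tfrac12(\partial_1^2f+\partial_2^2f).$$
The next lemma allows an inter-update time to depend on the arrivals that occur during it.

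**Lemma 3.** *Let $x\ge0$ be a bounded stopping time, $u=x-1$, and $y=(P_1(x)-1,P_2(x)-1)$. Let $f$ be $C^3$ on a convex set containing $(t,X)$ and all possible values of $(t+x,X+y)$. Suppose that on this set every derivative of order $i$ in time and $l$ in space, $1\le i+l\le3$, is bounded by $C_0\rho^{-2i-l}$, where $\rho\ge1$. Then, with $C$ depending only on $C_0$,*
$$\big|\mathbb Ef(t+x,X+y)-f(t,X)-\mathcal Lf(t,X)-\mathbb E[u]\,\partial f(t,X)\big|\le C\left(\rho^{-3}+\rho^{-1}\mathbb E[u^2]\right).$$

**Proof:** The variable $\Gamma\triangleq1+\max_j\sup_r(P_j(r)-2r)$ has all moments, and $S\triangleq1+x+|y|\le C(\Gamma+|u|)$. Expand $f$ to first order in time and second order in space. The remainder is at most
$$C\min\{S^3\rho^{-3},S^2\rho^{-2}\}\le C(\Gamma^3\rho^{-3}+u^2\rho^{-2}).$$
By optional stopping, $\mathbb Ey_j=\mathbb Eu$ and $\mathbb E(y_i-u)(y_j-u)=\mathbf 1_{i=j}(1+\mathbb Eu)$. Replacing $\mathbb Ex$ by $1$ and $\mathbb Ey_iy_j$ by $\mathbf 1_{i=j}$ thus changes the expansion by at most $C\rho^{-2}\mathbb E[|u|\Gamma+u^2]$. Finally, $\rho^{-2}|u|\Gamma\le\rho^{-3}\Gamma^2+\rho^{-1}u^2$. $\blacksquare$

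Since $y_j\ge-1$, the derivative bounds are needed only at battery levels of at least $X_j-1$. We write $\mathbb E_k$ for conditional expectation at the start of step $k$, and $\mathrm{dr}_k[f]$ for the conditional expected change of $f$ over that step.

**Definition 1 (Best Effort Policy with Variable Slots).** *Fix a large constant $K$ and ignore the initial energy units. Slot $k$ starts at time $\tau_k$, with $\tau_0=0$, and has a length $1+u_k\in[\max\{D,\frac12\},\frac32]$ chosen at time $\tau_k$. At the end of the slot, an update is sent if both batteries are nonempty. Otherwise the update is skipped.*

For these policies, $u_k$ refers to slots. Let $X_j(k)$ be $K$ plus the level of battery $j$ after the decision at $\tau_k$, with an update charged to both nodes at once. Put $m_k\triangleq\min_jX_j(k)$ and $M_k\triangleq\max_jX_j(k)$. Let $Y_k$ be $\tau_k$ minus the number of updates sent so far. Then
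$$Y_k=\sum_{i<k}\left(u_i+\mathbf 1\{\text{slot }i\text{ ends in a skip}\}\right)=X_j(k)-K+Z_j(\tau_k).\tag{7}$$
A skip adds $(1,1)$ to the increment $y$ of Lemma 3. It can therefore be ignored when bounding from above the drift of a function with $\partial f\le0$.

**Lemma 4.** *Let $n$ be the first index with $\tau_n\ge H$.*

*(a) With $C$ depending on $K$,*
$$\mathbb EJ\le\frac12\mathbb E\sum_{k<n}(u_k^2+u_k)+C\,\mathbb E\sum_{k<n}m_k^{-9/4}+C.$$
*The expected number of skips is at most $C\,\mathbb E\sum_{k<n}m_k^{-9/4}$.*

*(b) Suppose $u_k=p-v$, where $0\le p\le C_1/K$ and $0\le v\le1/2$. If $K$ is large enough in terms of $C_1$, then with $x=X_j(k)$,*
$$\mathrm{dr}_k\big[X_j^{-1/4}\big]\le x^{-9/4}\,(0.157-0.249\,px+Cvx).$$

**Proof:** Without skips, $J$ is at most $\frac12\sum_{k<n}(u_k^2+u_k)+1$. A run of $r$ skips merges $r+1$ slots and adds at most $Cr^2$. Any slot ends in an update with conditional probability at least $(1-e^{-1/2})^2$, so run lengths have geometric tails. A skip is possible only when $m_k=K$. This proves (a).

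For (b), apply Lemma 3 to $(x/X_j)^{1/4}$ with $\rho=x$. The drift is at most
$$x^{-9/4}\left(\tfrac5{32}-\tfrac14u_kx+C/x+Cu_k^2x\right),$$
with $C$ independent of $K$. Now use $u_k^2\le p^2+v^2$ and $x\ge K$. $\blacksquare$

Note that $0.157-0.249\,px\le-0.002$ whenever $px\ge0.64$.

### B. Short Service Times: $D<1$

A stationary cost-to-go function $V$ should satisfy $\min_u\{u^2/2+u\,\partial V+\mathcal LV\}=0$, that is,
$$\mathcal LV=\tfrac12(\partial V)^2.\tag{8}$$
For one battery, $-\log x$ is a solution. For two batteries, the noise is two-dimensional and the control is one-dimensional, so the usual logarithmic substitution does not linearize (8). It can nevertheless be solved explicitly.

Let $\omega\approx1.2988$ be the positive root of
$$\omega\tanh(\pi\omega/4)=1.$$
For $x_1,x_2>0$, let $r=|x|$ and $\theta=\arctan\frac{x_1-x_2}{x_1+x_2}\in(-\frac\pi4,\frac\pi4)$. For $0<\nu\le\omega$, put $c_\nu\triangleq(1+\nu^2)/2$ and
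$$q_1\triangleq\sin\theta\cosh\nu\theta+\nu\cos\theta\sinh\nu\theta,\qquad q_2\triangleq\cos\theta\cosh\nu\theta-\nu\sin\theta\sinh\nu\theta,$$
$$V_\nu(x)\triangleq c_\nu\Big(-\log r+\int_0^\theta\frac{q_1}{q_2}\Big).$$

**Lemma 5.** *The function $V_\nu$ solves (8), and*
$$p_\nu(x)\triangleq-\partial V_\nu(x)=\frac{1+\nu^2}{x_1+x_2-(x_1-x_2)\,\nu\tanh\nu\theta}.\tag{9}$$
*If $\nu<\omega$, then $V_\nu+c_\nu\log r$ is a smooth function of $\theta\in[-\frac\pi4,\frac\pi4]$. If $\nu=\omega$, let $m=\min_jx_j$ and $M=\max_jx_j$. Then the derivatives of $V_\omega$ of order $l\ge1$ are $O(m^{-l})$, and*
$$0.64\le m\,p_\omega\le1+Cm/M,\qquad-V_\omega\le\log m+(c_\omega-1)\log M+C.\tag{10}$$

**Proof:** We have $q_2=\cos\theta\cosh\nu\theta\,(1-\nu\tan\theta\tanh\nu\theta)$. This is positive on $[-\frac\pi4,\frac\pi4]$, except at the endpoints when $\nu=\omega$. Direct calculation gives
$$q_1'=2c_\nu\cos\theta\cosh\nu\theta,\quad q_2'=-2c_\nu\sin\theta\cosh\nu\theta,\quad q_1\sin\theta+q_2\cos\theta=\cosh\nu\theta.$$
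Since $\partial=\sqrt2(\cos\theta\,\partial_r-r^{-1}\sin\theta\,\partial_\theta)$ and $\log r$ is harmonic,
$$-\partial V_\nu=\frac{\sqrt2\,c_\nu\cosh\nu\theta}{rq_2},\qquad2\mathcal LV_\nu=\frac{c_\nu}{r^2}\Big(\frac{q_1}{q_2}\Big)'=\frac{2c_\nu^2\cosh^2\nu\theta}{r^2q_2^2}.$$
This proves (8), (9) and the claim for $\nu<\omega$.

Let $\nu=\omega$. At $\theta=\pi/4$ we have $q_1=2\sin\theta\cosh\omega\theta$, so $c_\omega q_1/q_2-(\pi/4-\theta)^{-1}$ is analytic there. Using symmetry and $x_{1,2}=r\sin(\pi/4\pm\theta)$, we obtain
$$V_\omega=-\log x_1-\log x_2+(2-c_\omega)\log r+\big(\text{a smooth function of }\theta\in[-\tfrac\pi4,\tfrac\pi4]\big).$$
This gives all remaining claims except the lower bound on $mp_\omega$.

For that bound, take $\theta\ge0$. The concave function $\omega\tanh\omega\theta$ and the convex function $\tan\theta$ agree at $0$ and $\pi/4$, so the former is the larger in between. By (9),
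$$mp_\omega\ge c_\omega\frac{1-\tan\theta}{1-\tan^2\theta}\ge\frac{c_\omega}2>0.64,$$
where the last step uses $\omega>1.25$. $\blacksquare$

**Definition 2 (Repel-and-Spread Policy).** *Let $\delta=\min\{1-D,\frac12\}$. In Definition 1, use*
$$u_k=p_\omega(X(k))-\frac{m_k}{H-\tau_k}$$
*before the first index $\sigma$ with $m_\sigma>\delta(H-\tau_\sigma)$, and use $u_k=0$ for $k\ge\sigma$.*

The first term keeps both batteries from emptying. The second spreads the common surplus over the remaining time.

**Theorem 2.** *If $D<1$, then*
$$A_{\rm on}(T)=\left(D+\tfrac12\right)T+\tfrac12\sqrt{T/\pi}+\Big(\frac{5+\omega^2}4+o(1)\Big)\log T,$$
*and the repel-and-spread policy attains this expansion for every sufficiently large fixed $K$. Consequently,*
$$R(T)\sim\Big(\frac58+\frac{\omega^2}4\Big)\log T.$$

Achievability is proved in Appendix B, and the converse in Appendix C.

### C. The Critical Service Time: $D=1$

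At $D=1$, the network cannot update faster than energy arrives on average, so a reserve cannot be spent off at the end. The order of the regret can be guessed as follows. A total slowdown of order $\sqrt T$ is unavoidable. A reserve of size $b$ allows it to be applied in steps of size $1/b$, at an extra cost $\sqrt T/b$, but wastes $b$ units. The balance is $b\asymp T^{1/4}$.

To make this exact, define for $0\le t<1$ and $w\in\mathbb R$
$$\gamma(t,w)\triangleq\left[\frac{\operatorname{erf}\big(|w|/\sqrt{2(1-t)}\big)}{\sqrt{2\pi(1-t)}}\right]^{1/2},\qquad\mu(dt,dw)\triangleq\frac{|w|}{2t}\varphi_{2t}(w)\,dt\,dw.$$
Here $t$ is the elapsed fraction of the session and $w$ is the scaled difference between the batteries. Let
$$\kappa\triangleq\frac\pi2\int\gamma\,d\mu=\Big(\frac\pi{32}\Big)^{1/4}\int_0^1\!\!\int_0^\infty\frac{re^{-r^2/2}}{t^{1/2}(1-t)^{1/4}}\sqrt{\operatorname{erf}\Big(r\sqrt{\tfrac t{1-t}}\Big)}\;dr\,dt.\tag{11}$$

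For $z>0$, put
$$\bar z\triangleq\min\{z,\pi/2\},\qquad g(z)\triangleq\cot\bar z,\qquad\Psi(z)\triangleq-\log\sin\bar z-\tfrac12(\pi/2-\bar z)^2.$$
Then $\Psi'=-g+\pi/2-\bar z$ and $\Psi''=g^2$. So $\Psi$ is $C^3$, nonnegative and nonincreasing, and it vanishes for $z\ge\pi/2$. Both halves of the proof rest on the identity
$$\frac{u^2}2+\beta\bar zu+\frac{\beta^2}2\Psi''(z)+\beta u\Psi'(z)=\frac\pi2\beta u+\frac12\big(u-\beta g(z)\big)^2.\tag{12}$$

**Definition 3 (Cotangent Policy).** *Fix a smooth function $\tilde\gamma:\mathbb R^2\to(0,\infty)$ that is constant outside a compact set. In Definition 1, use*
$$u_k=\beta_k\,g(\beta_km_k),\qquad\beta_k=H^{-1/4}\,\tilde\gamma\big(\tau_k/H,\ \Delta(\tau_k)/\sqrt H\big).$$

The policy sends updates back-to-back unless a battery is within order $H^{1/4}$ of being empty.

**Theorem 3.** *If $D=1$, then*
$$R(T)\sim\kappa\,T^{1/4}.$$
*For every $\varepsilon>0$, some cotangent policy satisfies $\mathbb E[A_T]\le A_{\rm off}(T)+(\kappa+\varepsilon)T^{1/4}$ for all large $T$.*

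The proof is in Appendices D–F.

### D. Long Service Times: $D>1$

**Theorem 4.** *If $D>1$, then $A_{\rm off}(T)$ and $A_{\rm on}(T)$ both equal $\frac32DT+O(1)$. In particular, $R(T)=O(1)$.*

**Proof:** With $x_k=1+u_k$, we have $A^0+J=\frac32DT+\frac12\sum_kx_k(x_k-D)+O(1)$. Only the first and last terms of the sum can be negative, so the sum is at least $-D^2/2$.

Now take the greedy online schedule $t_k=\max\{t_{k-1}+D,e_k\}$, truncated at $H$, where $e_k$ is the $k$th jump time of $P$. Before truncation, its total idle time $\sum_k(x_k-D)$ is at most $\Xi\triangleq\sup_{k\ge0}(e_k-kD)$. Since $D>1$, Chernoff's bound shows that $\Xi$ has exponential tails. Thus $\sum_kx_k(x_k-D)\le\Xi^2+D\Xi$, which has finite mean. $\blacksquare$

## V. Numerical Values

The table lists the expected area in excess of $(D+\frac12)T$. Its entries evaluate the formulas above and are not simulations.

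| | $D<1$ | $D=1$ |
|---|---|---|
| Offline optimum | $\frac12\sqrt{T/\pi}+0.625\log T$ | $\sqrt{T/\pi}+O(\log T)$ |
| Online optimum | $\frac12\sqrt{T/\pi}+1.672\log T$ | $\sqrt{T/\pi}+\kappa T^{1/4}$ |
| Best effort uniform (lower bound) | $2\sqrt{T/\pi}$ | $2\sqrt{T/\pi}$ |

For $D<1$, the regret is about $1.047\log T$.

To evaluate $\kappa$, apply Jensen's inequality to the inner integral of (11). This gives $\kappa\le(\pi/32)^{1/4}2^{-3/4}\,\mathrm{Beta}(\frac38,\frac34)\approx1.027$. Since $\operatorname{erf}(x)/x$ is decreasing, the relative loss in Jensen's inequality is no larger than it is for a linear function, where the factor is $2^{1/4}\Gamma(5/4)/(\pi/2)^{1/4}\approx0.963$. Hence $0.98<\kappa<1.03$.

## VI. Conclusions and Future Directions

The value of knowing future energy arrivals has been determined for a centralized two-hop network with infinite batteries and unit-rate Poisson harvesting. It is not monotone in the service time: it is logarithmic, of order $T^{1/4}$, or bounded, according as $D$ is below, at, or above the mean time between energy arrivals. For $D\le1$, the order $\sqrt T$ loss of best effort uniform updating can be removed by battery feedback alone.

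We have kept $D$ fixed as $T$ grows, and have not treated the crossover when $D\to1$ with $T$. Other open directions are the solution of (8) for three or more batteries, and the regret when neither node observes the other's battery.

## Appendix

### A. Proof of Lemma 2

We use two classical facts [15].

* The variable $\sup_{t\ge0}[t-(1+\alpha)P_1(t)]$ is exponential. Its rate $\varrho$ is the positive root of $\varrho=1-e^{-(1+\alpha)\varrho}$, which increases with $\alpha$ and equals $2\alpha+O(\alpha^2)$.
* The variable $\sup_{t\ge0}[(1-\alpha)P_1(t)-t]$ is a stationary M/D/1 workload. It has mean $(1-\alpha)^2/(2\alpha)$ and second moment $O(\alpha^{-2})$.

Now $F$ is the maximum of two independent suprema of the first kind, restricted to $[0,H]$. Since $P(H)-P(t)\le\max_j(P_j(H)-P_j(t))$, time reversal bounds $\tilde F$ by the maximum of two suprema of the second kind. Hence $\mathbb E\tilde F\le1/\alpha$, and both $F$ and $\tilde F$ have second moments $O(\alpha^{-2})$ for $\alpha\le1$.

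By Doob's inequality, both also have mean $O(\sqrt H)$. So the range $\alpha\le\alpha_0\triangleq\log H/\sqrt H$ contributes $O(\log\log H)$ to each integral. The range $\alpha>1$ contributes $O(1)$, by the exponential tail.

Let $\alpha_0\le\alpha\le1$. The process $Z_j(t)/t$ is a reverse martingale, so
$$\mathbb P\Big(\sup_{t\ge s_*}|Z_j(t)|/t\ge\alpha/2\Big)\le\frac4{\alpha^2s_*}\le\frac4{\log H}.$$
Outside this event, each of the single-process suprema above is unchanged when restricted to $[0,s_*]$. By Cauchy–Schwarz, events of probability $o(1)$ change the means by $o(1/\alpha)$. The maximum of two independent exponentials of rate $\varrho$ has mean $3/(2\varrho)$, so uniformly in this range
$$\mathbb EF=\frac{3/4+o(1)}\alpha+O(1).$$

For $\tilde F$, discard also $\mathcal E^c$. Then $\tilde F$ is the supremum over the last window for node $j_*$ alone. The index $j_*$ is independent of the increments in that window, so
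$$\mathbb E\tilde F=\frac{1/2+o(1)}\alpha+O(1).$$
The lemma follows from $\int_{\alpha_0}^1d\alpha/\alpha=(\frac12+o(1))\log H$.

### B. Proof of Theorem 2: Achievability

Write $s_k=H-\tau_k$, $v_k=m_k/s_k$ and $p_k=p_\omega(X(k))$. We drop the index $k$ where possible, and all sums are over $k<\sigma$. For such $k$ we have $v\le\delta$, $s\ge2K$ and $p\le C/m$, so the slot lengths are admissible for large $K$. Also $s_\sigma\ge1$, and $s_k$ decreases by at least $1/2$ per slot. Hence $\sum s^{-9/8}\le C$.

*Step 1: The batteries are rarely low.* Let $x=X_j(k)$. By (10), $px\ge0.64$. Lemma 4(b), the bound $v\le x/s$, and Young's inequality give
$$\mathrm{dr}_k\big[X_j^{-1/4}\big]\le-0.002\,x^{-9/4}+Cx^{-1/4}/s\le-0.001\,x^{-9/4}+Cs^{-9/8}.$$
Summing, $\mathbb E\sum m^{-9/4}\le C$.

*Step 2: Little is left at time $\sigma$.* If $j$ is the poorer node at step $k$, then $m_{k+1}\le m+y_j+\mathbf 1\{m=K\}$, where $y_j+1$ is Poisson with mean $1+u$. We have
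$$\mathbb E_k(m+y_j)^2=m^2+2mu+1+u+u^2,\qquad\mathbb E_k(m+y_j)^3\le m^3+3m^2u+Cm,$$
and $s_{k+1}^{-i}=s^{-i}(1+i(1+u)/s+O(s^{-2}))$ for $i=1,2$. Using $u=p-v$ and $pv\le C/s$,
$$\mathrm{dr}_k[m^3/s^2]\le2v^3(1+u)+3v^2u+Cv/s\le-v^3+Cv/s\le-\tfrac12v^3+Cs^{-3/2}.$$
Thus $\mathbb E\sum v^3\le C$ and $\mathbb E[m_\sigma^3/s_\sigma^2]\le C$. Since $m_\sigma>\delta s_\sigma$, it follows that $\mathbb E[m_\sigma+s_\sigma]\le C$.

Put $\epsilon_k\triangleq m^{-9/4}+v^3+s^{-9/8}$. We have shown that $\mathbb E\sum\epsilon_k\le C$. Note also that $|u|^3\le C\epsilon_k$.

*Step 3: The quadratic cost.* The expansions above, Lemmas 3 and 5, and Young's inequality give
$$\mathrm{dr}_k\Big[\frac{m^2}{2s}\Big]\le vu+\frac{v^2}2+\frac1{2s}+C\epsilon_k,\qquad\mathrm{dr}_k[V_\omega]\le\frac{p^2}2-pu+C\epsilon_k.$$
Since $vu+v^2/2=pv-v^2/2$, the first inequality implies $\mathbb E\sum v^2=O(\log H)$. Adding the two inequalities and using (10),
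$$\frac{u^2}2+\mathrm{dr}_k\Big[V_\omega+\frac{m^2}{2s}\Big]\le pv+\frac1{2s}+C\epsilon_k\le\frac3{2s}+\frac{Cv}M+C\epsilon_k.\tag{13}$$
We have $\sum(1+u)/s\le\log H$ and $|u|/s\le C\epsilon_k$, so $\mathbb E\sum1/s\le\log H+C$.

We claim that $\mathbb E\sum v/M=o(\log H)$. Since $v/M\le1/s$, slots with $s>s_*$ contribute $O(\log\log H)$, and the event $\mathcal E^c$ contributes $o(\log H)$. On $\mathcal E$, the remaining slots have $M\ge\sqrt{s_*}$, and there are at most $2s_*+1$ of them. By Cauchy–Schwarz they contribute at most $C\,\mathbb E(\sum v^2)^{1/2}=O(\sqrt{\log H})$. This proves the claim.

Next, $\mathbb EM_\sigma=\mathbb E[m_\sigma+|\Delta(\tau_\sigma)|]\le C\sqrt H$. By (10) and Jensen's inequality,
$$-\mathbb EV_\omega(X(\sigma))\le\tfrac12(c_\omega-1)\log H+C.$$
Summing (13) now gives
$$\frac12\mathbb E\sum u_k^2\le\Big(\frac{c_\omega}2+1+o(1)\Big)\log H=\Big(\frac{5+\omega^2}4+o(1)\Big)\log H.$$

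*Step 4: The linear cost.* By (7), $\sum u_k\le m_\sigma+\max_jZ_j(\tau_\sigma)$. Since $\max_jZ_j$ is a submartingale and $\tau_\sigma\le H$, (5) gives $\mathbb E\sum u_k\le\sqrt{H/\pi}+C$. There are at most $s_\sigma+1$ slots from $\sigma$ onward, all with $u_k=0$. Lemma 4(a) completes the proof.

### C. Proof of Theorem 2: Converse

Take any online policy and apply Lemma 1(b). By (1) and (5), it suffices to show that
$$\mathbb E\Big[\frac12\sum_ku_k^2+\frac\ell2\Big]\ge\Big(\frac{c_\omega}2+1-o(1)\Big)\log H.\tag{14}$$
We may assume $\mathbb E\sum u_k^2\le4\log H$, since (14) holds otherwise.

Fix $\eta,\lambda\in(0,1)$ and $\nu\in(0,\omega)$. For a large constant $K$, put $X_j(k)=K+B+P_j(t_k)-k\ge K$. Suppose $f$ solves (8) and satisfies Lemma 3 with $\rho\ge K$. For large $K$, the error term $C\rho^{-1}u_k^2$ is at most $\eta u_k^2/4$. Minimizing the resulting quadratic in $u_k$ gives
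$$\frac12\mathbb E_ku_k^2+(1-\eta)\,\mathrm{dr}_k[f]\ge\frac{\eta(1-\eta)}{2(2-\eta)}(\partial f)^2-C\rho^{-3}.\tag{15}$$
We split the session at the first index $k_0$ with $t_{k_0}\ge H-s_*$.

*Step 1: Before $k_0$.* Take $f=V_\nu$ and $\rho=X_1+X_2$. By (9), $|\partial f|\ge1/\rho$, so the right side of (15) is nonnegative for large $K$. We have $|X(k_0)|\ge1$ always, and $|X(k_0)|\ge\sqrt{s_*}$ on $\mathcal E$. Since $V_\nu=-c_\nu\log r+O(1)$, summing (15) gives
$$\frac12\mathbb E\sum_{k<k_0}u_k^2\ge(1-\eta)\Big(\frac{c_\nu}2-o(1)\Big)\log H.\tag{16}$$

*Step 2: From $k_0$ onward.* Define
$$h(s,x)\triangleq\int_0^\infty z^{-2\lambda}\left[\varphi_s(x-z)-\varphi_s(x+z)\right]dz,\qquad h(0,x)\triangleq x^{-2\lambda}.$$
The integral converges because $\lambda<1$. The function $h$ solves $h_s=h_{xx}/2$, and is smooth and positive for $s\ge0$, $x>0$. For $s>0$ it is smooth and odd in $x$, with $h_x(s,0)>0$. It also satisfies $h(r^2s,rx)=r^{-2\lambda}h(s,x)$. Consequently,
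$$-\log h=-\log x+(\lambda+\tfrac12)\log(s+x^2)+\psi(s,x),\tag{17}$$
where $\psi$ is smooth on $\{s,x\ge0\}\setminus\{0\}$ and invariant under this scaling, hence bounded.

Take $f(t,X)=-\log h(s,x)$ with $s=H-t$ and $x=X_{j_*}$. The index $j_*$ is known at time $t_{k_0}$. This function solves (8), and by (17) it satisfies Lemma 3 with $\rho=x$.

Moreover, $x\,\partial f$ tends to $-1$ as $x^2/s\to0$, and to $2\lambda$ as $x^2/s\to\infty$. So $|\partial f|\ge c/x$ unless $x^2$ and $s$ are comparable. In either case,
$$x^{-3}\le\frac CK(\partial f)^2+C(1+s)^{-3/2}.$$
For large $K$, the right side of (15) is therefore at least $-C(1+H-t_k)^{-3/2}$. These terms have a bounded sum, because updates are at least $D>0$ apart.

It remains to bound $f$ at the two ends. By (17), $f\ge\lambda\log(s+x^2)-C$. We have $H-t_{k_0}\ge s_*/2$ unless some inter-update time exceeds $s_*/2$. That event has probability $o(1)$, by our bound on $\mathbb E\sum u_k^2$. So the expected initial value of $f$ is at least $(\lambda-o(1))\log H$.

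The terminal value of $f$ is $2\lambda\log X_{j_*}(N+1)$, which is at most
$$2\log(K+\ell)+2\cdot\mathbf 1_{\mathcal E^c}\log(1+|\Delta(H)|).$$
The first term is at most $\ell/2+C$. The second has mean $o(\log H)$ by Cauchy–Schwarz. Summing (15),
$$\mathbb E\Big[\frac12\sum_{k\ge k_0}u_k^2+\frac\ell2\Big]\ge(1-\eta)(\lambda-o(1))\log H.$$
Add (16), and let $\eta\to0$, $\lambda\to1$ and $\nu\to\omega$. This proves (14).

### D. A Limit Lemma for Theorem 3

The following lemma describes where in the session the unavoidable slowdown occurs.

**Lemma 6.** *For each $H$, let weights $u_k^+$ be placed at random times $t_k\in[0,H]$, and put $\xi_k\triangleq(t_k/H,\Delta(t_k)/\sqrt H)$. Suppose that*
$$H^{-1/2}\sup_{t\le H}\Big|\sum_{t_k\le t}u_k^+-L(t)\Big|\to0\quad\text{in probability}.\tag{18}$$
*Then, for every bounded continuous $\Phi$, the sum $H^{-1/2}\sum_k\Phi(\xi_k)u_k^+$ converges in distribution to a variable with mean $\int\Phi\,d\mu$.*

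**Proof:** Let $W_1,W_2$ be independent Brownian motions, and let $\Lambda(t)=\max_j\sup_{r\le t}W_j(r)$. By Donsker's theorem and (18), the rescaled process $\Delta$ and the rescaled cumulative weights converge jointly to $(W_2-W_1,\Lambda)$. In a Skorokhod representation, the integrands converge uniformly and the measures converge weakly. The limit is therefore $\int_0^1\Phi(t,W_2-W_1)\,d\Lambda$.

To compute its mean, parametrize by the level $z=\Lambda(t)$. One motion first reaches $z$ at time $t$ with density $(z/t)\varphi_t(z)$. The other has stayed below $z$ and is at $z-w$, where $w>0$, with density $\varphi_t(z-w)-\varphi_t(z+w)$. Integrating the product over $z>0$ gives
$$\int_{\mathbb R}\frac zt\,\varphi_t(z)\,\varphi_t(w-z)\,dz=\frac w{2t}\varphi_{2t}(w).$$
The two choices of the leading motion give the two signs of $w$. $\blacksquare$

By Theorem 1, it suffices to prove that the least online value of $\mathbb EJ-\frac12\mathbb EL(H)$ is $(\kappa+o(1))H^{1/4}$.

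### E. Proof of Theorem 3: Converse

Take any online policy and apply Lemma 1(b). In this appendix, put
$$Y_k=B+1+\sum_{i<k}u_i^+,\qquad X_j(k)=Y_k-Z_j(t_k),\qquad m_k=\min_jX_j(k).$$
By (2), $Y_k\ge L(t_k)$, so $X_j(k)\ge\hat Z_j(t_k)\ge0$. Also $X_1-X_2=\Delta$. When $u_k\ge0$, the vector $X$ moves by the increment $y$ of Lemma 3.

*Step 1: Charging unnecessary delay.* Since $Y$ is nondecreasing and $Y_{N+1}\ge L(H)$,
$$Y_{N+1}+2-L(H)\ge\sum_ku_k^+\,\mathbf 1\{L(H)\le Y_k+2\}.$$
If $u_k\le1$, each $Z_j$ rises by at most $2$ during step $k$. The indicated event then holds provided that each $Z_j$ rises by at most $X_j(k)$ after $t_{k+1}$. Conditionally on the history at $t_{k+1}$, this has probability at least
$$G_k\triangleq\prod_jG(H-t_k,X_j(k)).$$
Since $\sum u_k\ge Y_{N+1}-B-3$, we obtain
$$\mathbb EJ\ge\frac12\mathbb EL(H)+\mathbb E\sum_kJ_k-C,\qquad J_k\triangleq\frac12u_k^2+\frac12G_ku_k^+\mathbf 1\{u_k\le1\}.\tag{19}$$
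We may assume $\mathbb E\sum J_k\le(\kappa+1)H^{1/4}$, since there is nothing to prove otherwise.

*Step 2: Condition (18) holds.* Fix $\varepsilon>0$, and call $i$ *bad* if $Y_i-L(t_i)>\varepsilon\sqrt H$. For bad $i$, (3) gives $G_i\ge c$, with $c$ depending on $\varepsilon$. Since $J_i\ge\frac12G_iu_i^+$, we get $\mathbb E\sum_{\rm bad}u_i^+=O(H^{1/4})$.

For $t\in[t_k,t_{k+1}]$, consider the last index $i\le k$ that is not bad, if there is one. This shows that
$$0\le Y_{k+1}-L(t)\le\varepsilon\sqrt H+\max_iu_i^++\sum_{\rm bad}u_i^++B+1.$$
Also $\mathbb E\max_iu_i^2=O(H^{1/4})$. Since $\varepsilon$ is arbitrary, (18) follows.

*Step 3: The test function.* Fix a small $\eta>0$ and a smooth $\zeta$ with values in $[0,1]$ and compact support in $(0,1)\times(\mathbb R\setminus\{0\})$. On this support, $\gamma$ is smooth and bounded away from $0$. Define
$$f(t,X)=\zeta(\xi)\,\Psi(\beta m+\eta),\quad\xi=\Big(\frac tH,\frac{X_1-X_2}{\sqrt H}\Big),\quad\beta=H^{-1/4}\gamma(\xi),\quad m=\min_jX_j.$$
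For large $H$, on $\{m\ge-1\}$, this function is bounded and satisfies Lemma 3 with $\rho=H^{1/4}$. It vanishes when $m\ge CH^{1/4}$. Since $\partial\xi=0$,
$$\partial f=\zeta\beta\Psi',\qquad\mathcal Lf=\tfrac12\zeta\beta^2\Psi''+O(H^{-3/4}).$$
A step with $u_k<0$ lies within one time unit of an end of the session, where $f$ vanishes identically. So Lemma 3 applies to every step, and $u_k\ge0$ whenever $\zeta(\xi_k)>0$.

Suppose $\zeta(\xi_k)>0$. Put $z=\beta m_k+\eta$ and $m'=\min\{m_k,\pi/(2\beta)\}$. The larger coordinate of $X(k)$ is at least $|\Delta(t_k)|$. By (3) and the definition of $\gamma$, for large $H$,
$$\tfrac12G_k\ge\beta^2m'-O(H^{-1/2}\log H)\ge\beta(\bar z-2\eta).$$
It follows that $J_k\ge\frac12u_k^2+\beta(\bar z-2\eta)u_k-C\beta u_k^2$, where the last term covers the case $u_k>1$.

Using $J_k\ge\zeta J_k$, Lemma 3 and identity (12), we get for every $k$
$$\mathbb E_kJ_k+\mathrm{dr}_k[f]\ge\Big(\frac\pi2-2\eta\Big)H^{-1/4}(\zeta\gamma)(\xi_k)\,\mathbb E_ku_k^+-CH^{-1/4}\mathbb E_ku_k^2-CH^{-3/4}\mathbf 1\{m_k\le CH^{1/4}\}.$$
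The two error terms have expected sum $O(1)$, by the assumption after (19) and by (4). Sum over $k$, and apply Lemma 6 and Fatou's lemma:
$$\liminf_{H\to\infty}H^{-1/4}\,\mathbb E\sum_kJ_k\ge\Big(\frac\pi2-2\eta\Big)\int\zeta\gamma\,d\mu.$$
Letting $\eta\downarrow0$ and $\zeta\uparrow1$ gives the lower bound $\kappa$.

### F. Proof of Theorem 3: Achievability

Consider a cotangent policy with $K$ large, in the notation of Definition 1. Sums are over $k<n$, and $\xi_k$ is defined with $\tau_k$ in place of $t_k$. We have $0\le u_k\le1/m_k$.

By (7), $Y$ is nondecreasing, has increments at most $2$, and increases only in slots with $m_k\le CH^{1/4}$. Hence
$$L(\tau_k)-2\le Y_k,\qquad Y_{k+1}\le L(\tau_k)+CH^{1/4}.\tag{20}$$
In particular, $X_j(k)\ge\hat Z_j(\tau_k)$.

*Step 1: Skips are negligible.* The function $g$ is nonincreasing, and $zg(z)\to1$ as $z\to0$. So $u_kX_j(k)\ge0.64$ whenever $X_j(k)\le cH^{1/4}$. Summing Lemma 4(b) with $v=0$ gives
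$$\mathbb E\sum X_j(k)^{-9/4}\le C+C\,\mathbb E\sum X_j(k)^{-9/4}\,\mathbf 1\{X_j(k)>cH^{1/4}\}.$$
Split the last sum into dyadic ranges of $X_j(k)$ and apply (4). It is at most $C\sqrt H\,(H^{1/4})^{-5/4}$, so
$$\mathbb E\sum m_k^{-9/4}=O(H^{3/16}).\tag{21}$$
By Lemma 4(a), the expected number of skips obeys the same bound.

Together with (20), this proves (18). The sums in Lemma 6 are uniformly integrable, because $\sum u_k\le L(H)+CH^{1/4}$. Their means therefore converge.

*Step 2: The quadratic cost.* Let $f=\sum_j\Psi(\beta X_j)$, where $\beta=H^{-1/4}\tilde\gamma(t/H,(X_1-X_2)/\sqrt H)$. Then $0\le f\le C\log H$ and $\partial f\le0$.

The $j$th term of $f$ vanishes unless $X_j\le CH^{1/4}$. It is a function of $\log\beta+\log X_j$ whose first three derivatives are bounded. The derivatives of $\log\beta$ of order $i$ in time and $l$ in space are $O(H^{-i-l/2})$. So Lemma 3 applies with $\rho=m_k$, and the variation of $\beta$ contributes $O(m_k^{-3})$ to $\mathcal Lf$.

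For the poorer node, use (12), in which the square vanishes. For the richer node, put $z=\beta M_k$. Since $u_k\ge\beta g(z)$,
$$\tfrac12\beta^2\Psi''(z)+\beta u_k\Psi'(z)\le\beta u_k(\pi/2-\bar z).$$
The right side vanishes unless $|\Delta(\tau_k)|\le CH^{1/4}$. Therefore
$$\frac{u_k^2}2+\mathrm{dr}_k[f]\le\Big(\frac\pi2\beta_k-\beta_k^2m_k\Big)u_k+CH^{-1/4}u_k\mathbf 1\{|\Delta(\tau_k)|\le CH^{1/4}\}+Cm_k^{-3}.$$
The indicator term has expected sum $o(H^{1/4})$. To see this, apply Lemma 6 to narrow continuous bumps around the line $w=0$, which has $\mu$-measure zero. Using (21), we conclude that
$$\frac12\mathbb E\sum u_k^2\le\mathbb E\sum\Big(\frac\pi2\beta_k-\beta_k^2m_k\Big)u_k+o(H^{1/4}).\tag{22}$$

*Step 3: The linear cost.* We have
$$\sum u_k\le Y_n\le L(H)+\sum(Y_{k+1}-Y_k)\,\mathbf 1\{L(H)<Y_{k+1}\}.$$
By (20), the last sum is always at most $CH^{1/4}$. Fix $\eta>0$.

The terms with $\tau_k>(1-\eta)H$ vanish unless some $\hat Z_j$ is at most $CH^{1/4}$ at some time in $[(1-\eta)H,H]$. By Donsker's theorem and the arcsine law, the limit superior of this probability is $O(\sqrt\eta)$.

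Now let $\tau_k\le(1-\eta)H$. The event $L(H)<Y_{k+1}$ requires each $Z_j$ to rise by at most $X_j(k)$ after $\tau_k$. When $u_k>0$ we have $m_k\le CH^{1/4}$, so by (3) its conditional probability is at most
$$G(H-\tau_k,m_k)\,G(H-\tau_k,M_k)\le2H^{-1/2}\gamma(\xi_k)^2m_k+O(H^{-1/2}\log H).$$
Let $\chi(t)\in[0,1]$ be continuous, equal to $1$ on $[0,1-\eta]$, and equal to $0$ near $t=1$. Accounting for skips by (21), we obtain
$$\frac12\mathbb E\sum u_k\le\frac12\mathbb EL(H)+\mathbb E\sum H^{-1/2}(\chi\gamma^2)(\xi_k)\,m_ku_k+\big(C\sqrt\eta+o(1)\big)H^{1/4},\tag{23}$$
where $C$ does not depend on $\eta$.

*Step 4: Choosing $\tilde\gamma$.* Add (22) and (23). The coefficient of $u_k$ is affine in $m_k$, and $0\le m_k\le\pi/(2\beta_k)$ whenever $u_k>0$. Checking the two endpoints shows that this coefficient is at most
$$\frac\pi2H^{-1/4}\max\{\tilde\gamma,\ \chi\gamma^2/\tilde\gamma\}(\xi_k).$$
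Apply Lemmas 4(a) and 6, and then let $\eta\to0$:
$$\limsup_{H\to\infty}\frac{\mathbb EJ-\frac12\mathbb EL(H)}{H^{1/4}}\le\frac\pi2\int\max\Big\{\tilde\gamma,\frac{\gamma^2}{\tilde\gamma}\Big\}\,d\mu.\tag{24}$$

The time marginal of $\mu$ is $(\pi t)^{-1/2}dt$, and $\gamma^2\le(1-t)^{-1/2}$. Hence $\int(1+\gamma^2)\,d\mu<\infty$. For $0<\varepsilon<1$, choose admissible functions $\tilde\gamma$ with values in $[\varepsilon,1/\varepsilon]$ that converge $\mu$-almost everywhere to $\gamma$ clipped to this interval. By dominated convergence, the integrals in (24) converge to a limit that is at most
$$\int(\gamma+\varepsilon+\varepsilon\gamma^2)\,d\mu.$$
Letting $\varepsilon\to0$ shows that the right side of (24) can be made arbitrarily close to $\kappa$. This completes the proof.

## References

[1] A. Arafa and S. Ulukus, "Timely updates in energy harvesting two-hop networks: Offline and online policies," *IEEE Trans. Wireless Commun.*, vol. 18, no. 8, 2019. arXiv:1812.01005.

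[2] R. D. Yates, Y. Sun, D. R. Brown III, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, 2021. arXiv:2007.08564.

[3] R. D. Yates, "Lazy is timely: Status updates by an energy harvesting source," in *Proc. IEEE ISIT*, 2015.

[4] B. T. Bacinoglu, E. T. Ceran, and E. Uysal-Biyikoglu, "Age of information under energy replenishment constraints," in *Proc. ITA*, 2015.

[5] X. Wu, J. Yang, and J. Wu, "Optimal status update for age of information minimization with an energy harvesting source," *IEEE Trans. Green Commun. Netw.*, 2018. arXiv:1706.05773.

[6] A. Arafa, J. Yang, S. Ulukus, and H. V. Poor, "Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies," *IEEE Trans. Inf. Theory*, vol. 66, no. 1, 2020.

[7] B. T. Bacinoglu, Y. Sun, E. Uysal-Biyikoglu, and V. Mutlu, "Achieving the age-energy tradeoff with a finite-battery energy harvesting source," in *Proc. IEEE ISIT*, 2018. arXiv:1802.04724.

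[8] Y. Gu, Q. Wang, H. Chen, Y. Li, and B. Vucetic, "Optimizing information freshness in two-hop status update systems under a resource constraint," arXiv:2007.02531.

[9] M. A. Lifshits and S. E. Nikitin, "Energy saving approximation of Wiener process under unilateral constraints," arXiv:2306.13305.

[10] P. Groeneboom, "The concave majorant of Brownian motion," *Ann. Probab.*, vol. 11, pp. 1016–1027, 1983.

[11] M. Lifshits and E. Setterqvist, "Energy of taut strings accompanying Wiener process," *Stochastic Process. Appl.*, vol. 125, pp. 401–427, 2015.

[12] A. Arlotto and I. Gurvich, "Uniformly bounded regret in the multisecretary problem," *Stochastic Systems*, 2019.

[13] R. L. Bray, "Logarithmic regret in multisecretary and online linear programs with continuous valuations," *Operations Research*, 2025.

[14] J. Komlós, P. Major, and G. Tusnády, "An approximation of partial sums of independent RV's, and the sample DF," I and II, *Z. Wahrsch. Verw. Gebiete*, vols. 32 and 34, 1975 and 1976.

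[15] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.
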